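# On the accuracy with which eigenvalues can be estimated in functional principal components analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Expansions of sample eigenvalues show how spacings affect one estimator, but not how they limit all estimators. We determine, up to a constant factor, the number of fully observed curves needed to estimate any given positive eigenvalue $\theta_j$ of any covariance operator with relative error $\varepsilon\le\frac14$. It is

$$
H_j(\varepsilon)=\sum_{k\ge1}\frac{\theta_k^2}{(\theta_k-\theta_j)^2+\varepsilon^2\theta_j^2}.
$$

No condition is placed on ties, spacings, rate of decay or dimension. Sufficiency is proved under a moment condition on quadratic forms in the principal component scores, which holds for Gaussian processes and for independent scores with bounded eighth moments. It is achieved by one estimator, free of tuning parameters, based on the zeros of an estimated Fredholm determinant. Necessity is proved for Gaussian data, in a local minimax sense at every spectrum, with unknown eigenfunctions. Under the moment condition we also obtain a linear expansion of the estimator for sufficiently isolated eigenvalues. Given a bound on the moment constant, we construct finite sample confidence intervals that cover all the eigenvalues simultaneously and attain the accuracy above at the cost of a logarithmic factor in sample size.

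*Keywords*: Eigenvalue spacing; Fredholm determinant; Local minimax bound; Principal component analysis; Sample complexity; Simultaneous confidence region

## 1. Introduction

The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of a covariance operator measure the importance of its principal components. In functional data analysis there are infinitely many of them, and they crowd together as they approach zero. Hall and Hosseini-Nasab (2006) studied the consequences by expanding the sample eigenvalues and eigenfunctions in powers of $n^{-1/2}$, where $n$ is the sample size. Spacings appeared in the leading term for eigenfunctions, but only in the second term for eigenvalues. They also proposed a confidence region for all the eigenvalues at once, which assigns each the same margin of error, of order $n^{-1/2}$.

Two questions remain. When spacings are so small that the expansions cease to be useful, how accurately can $\theta_j$ be estimated by any method? And can a simultaneous confidence region give each eigenvalue that accuracy, without knowledge of the spacings?

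In this paper we show that both questions are governed by

$$
H_j(\varepsilon)=\sum_{k\ge1}\frac{\theta_k^2}{(\theta_k-\theta_j)^2+\varepsilon^2\theta_j^2}.\tag{1.1}
$$

The term $k=j$ equals $\varepsilon^{-2}$, the cost of estimating a single variance. The other terms are the cost of separating the $j$th component from the rest.

In Section 2 we construct an estimator whose relative error exceeds $\varepsilon$ with probability at most $CH_j(\varepsilon)/n$. This requires the moment condition (2.1), and nothing of the spectrum. Conversely, for Gaussian data and at every spectrum, every estimator fails with probability at least $\frac12-C\{n/H_j(\varepsilon)\}^{1/2}$ for some covariance whose eigenvalues are all within relative distance $2\varepsilon$ of the given ones. We also show that the estimator is asymptotically linear, and efficient in the Gaussian case, if $\sum_{k\ne j}\theta_k^2/(\theta_k-\theta_j)^2=o(n)$.

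Section 3 gives simultaneous confidence intervals under condition (2.1), with its constant known. Their widths adapt to the unknown values of $H_j$, with a logarithmic loss in sample size. Examples are discussed in Section 4, and proofs are in Appendix A.

Early theory for sample eigenvalues includes the bias correction of Lawley (1956) and the limit theorems of Dauxois *et al.* (1982). Hall *et al.* (2009) adapted the bootstrap to ties. The closest results for individual eigenvalues of general operators are those of Wahl (2019) and Jirak and Wahl (2023), which concern the sample eigenvalues. The latter authors, under weaker moment assumptions than ours, obtained linear expansions when the relative rank is small compared with $n^{1/2}$. That quantity includes $\sum_{k\ne j}\theta_k/|\theta_k-\theta_j|$, whereas our condition involves the Euclidean norm of the same terms. Bounds that ignore spacings were given by Koltchinskii and Lounici (2017) and Barzilai and Shamir (2024). Methods that improve on the sample spectrum have been developed for limiting spectral distributions (El Karoui, 2008; Ledoit and Wolf, 2015), separated groups of equal eigenvalues (Mestre, 2008), average loss over the spectrum (Kong and Valiant, 2017) and smooth trace functionals (Koltchinskii, 2024). For spiked covariances, thresholds were found by Baik *et al.* (2005) and Onatski *et al.* (2013). We know of no earlier result giving matching bounds, over all estimators, for each eigenvalue of an arbitrary spectrum.

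## 2. Definition and properties of eigenvalue estimators

### 2.1. Definition of estimators

Let $X_1,\ldots,X_n$, with $n\ge2$, be independent copies of a random function $X$ in $L_2(\mathcal I)$, where $\mathcal I=[0,1]$. Any separable Hilbert space would serve equally well. Suppose that $E\|X\|^2<\infty$. Write $\mu$ for the unknown mean, $K\ne0$ for the covariance operator, and $(\theta_k,\psi_k)$ for its eigenvalues and orthonormal eigenfunctions. When $\theta_k>0$ define the standardized score

$$
\xi_k=\theta_k^{-1/2}\int_{\mathcal I}(X-\mu)\psi_k,
$$

and put $\xi_0=1$. Indices with $\theta_k=0$ are omitted from sums and products. For a random variable $Z$ let $\|Z\|_q=(E|Z|^q)^{1/q}$.

Our distributional assumption is that, for some $\kappa\ge1$ and all finitely supported real arrays $(a_{kl})$,

$$
\Big\|\sum_{k,l\ge0}a_{kl}(\xi_k\xi_l-\delta_{kl})\Big\|_4^2\le\kappa\sum_{k,l\ge0}a_{kl}^2,\tag{2.1}
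$$

where $\delta_{kl}$ is the Kronecker delta. This holds if the scores are independent with bounded eighth moments, as repeated use of inequality (A.3) below shows. In particular it holds for all Gaussian processes, with an absolute constant $\kappa$. Independence is not required, but the condition does exclude some strong forms of dependence, such as a Gaussian process of infinite rank multiplied by a random amplitude. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between appearances.

Put $\nu=n-1$. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_a(X_a-\bar X)\otimes(X_a-\bar X)$, and set $\lambda_k=n\hat\theta_k$ for $1\le k\le\nu$. Write $e_k$ for the $k$th elementary symmetric function, and $(\nu)_k=\nu(\nu-1)\cdots(\nu-k+1)$. The Fredholm determinant

$$
F(s)=\prod_k(1-s\theta_k)=\sum_{k\ge0}(-s)^ke_k(\theta)
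$$

has zeros at $1/\theta_k$. Although the $\hat\theta_k$ are biased, $e_k(\lambda)/(\nu)_k$ is exactly unbiased for $e_k(\theta)$ when $k\le\nu$. This suggests estimating the determinant first and finding its zeros afterwards.

Let $\hat\tau=\lambda_{\lceil\nu/2\rceil}$, a median of the $\lambda_k$, and define

$$
\hat P(z)=\sum_{k=0}^{\nu}(-1)^k\,\frac{e_k(\lambda_1-\hat\tau,\ldots,\lambda_\nu-\hat\tau)}{(\nu)_k}\,z^{\nu-k}.\tag{2.2}
$$

Subtracting $\hat\tau$ removes the accumulated contribution of very small eigenvalues. If $K$ has rank less than $\nu/2$, then $\hat\tau=0$ and $\hat P(z)$ is unbiased for $z^\nu F(1/z)$.

The zeros $\zeta_1,\ldots,\zeta_\nu$ of $\hat P$ may be complex. List them, with multiplicity, in order of decreasing real part. Our estimator is

$$
\tilde\theta_j=\max(\operatorname{Re}\zeta_j,0)\quad(j\le\nu),\qquad\tilde\theta_j=0\quad(j>\nu).\tag{2.3}
$$

It depends only on $n$ and the sample eigenvalues.

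The ingredients have precedents. Unbiasedness of normalized scatter determinants is classical (van der Vaart, 1965). Rescaling the coefficients of a characteristic polynomial inverts a finite free convolution (Marcus *et al.*, 2022), and the related effect of heat flow on zeros was studied by Hall and Ho (2022). Subtraction of a noise level is used by Yata and Aoshima (2012). Our use of expansions in principal minors to locate zeros follows an idea of Bordenave *et al.* (2022) for non-Hermitian random matrices.

### 2.2. Properties of estimators

Our first result applies to every positive eigenvalue, whether or not it is tied with others.

**Theorem 1.** If condition (2.1) holds then, for all $n\ge2$, all $j$ with $\theta_j>0$ and all $0<\varepsilon\le\frac12$,

$$
P(|\tilde\theta_j-\theta_j|>\varepsilon\theta_j)\le C\,H_j(\varepsilon)/n.
$$

To describe the sense in which this is best possible, fix $K$. Let $\mathcal K(K,\varepsilon)$ be the set of covariance operators $K'$, with arbitrary eigenfunctions, whose ordered eigenvalues satisfy $|\theta_k'-\theta_k|\le2\varepsilon\theta_k$ for every $k$. Define

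$$
\mathcal R_{nj}(K,\varepsilon)=\inf_T\ \sup_{K'\in\mathcal K(K,\varepsilon)}P_{K'}(|T-\theta_j'|>\varepsilon\theta_j').
$$

Here the data are Gaussian with mean zero and covariance $K'$. The infimum is over all estimators, including those that use knowledge of $K$ and $\varepsilon$.

**Theorem 2.** There is an absolute constant $C$ such that, for every $K$, all $n\ge2$, all $j$ with $\theta_j>0$ and all $0<\varepsilon\le\frac14$,

$$
\frac12-C\Big\{\frac{n}{H_j(\varepsilon)}\Big\}^{1/2}\le\mathcal R_{nj}(K,\varepsilon)\le C\,\frac{H_j(\varepsilon)}{n},
$$

where $H_j$ is computed from $K$. The upper bound is attained by $\tilde\theta_j$.

Thus the smallest $n$ for which $\mathcal R_{nj}(K,\varepsilon)\le\frac13$ lies between two absolute multiples of $H_j(\varepsilon)$. The proof of the lower bound uses two spectra that differ only in their $j$th eigenvalue. The difficulty therefore persists when all the other eigenvalues are known.

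Next we consider the regime where spacings have no first-order effect. Define

$$
H_j^0=\sum_{k:k\ne j}\frac{\theta_k^2}{(\theta_k-\theta_j)^2},\qquad
s_j^2=\frac1{n-1}\sum_{a=1}^n\Big\{\int_{\mathcal I}(X_a-\bar X)\psi_j\Big\}^2.
$$

The statistic $s_j^2$ is the estimator that one would use if $\psi_j$ were known.

**Theorem 3.** Let $j$ and the distribution of $X$ depend on $n$, subject to condition (2.1) with fixed $\kappa$. If $\theta_j>0$ and $H_j^0=o(n)$, then

$$
(\tilde\theta_j-s_j^2)/\theta_j=O_p\{n^{-1}(1+H_j^0)^{1/2}\}=o_p(n^{-1/2}).
$$

If also $\operatorname{var}(\xi_j^2)$ is bounded away from zero, then $\{n/\operatorname{var}(\xi_j^2)\}^{1/2}(\tilde\theta_j/\theta_j-1)$ converges in distribution to $N(0,1)$.

For Gaussian data the limiting variance of $n^{1/2}(\tilde\theta_j/\theta_j-1)$ is 2, the information bound for known eigenfunctions.

For comparison, the second-order term in expansion (2.9) of Hall and Hosseini-Nasab (2006) has, in the Gaussian case, approximate relative mean $n^{-1}\sum_{k\ne j}\theta_k/(\theta_j-\theta_k)$. Theorem 3 does not require this to be small. The first-order term in their expansion of $\|\hat\psi_j-\psi_j\|^2$ has approximate mean $S_j/n$, where $S_j=\sum_{k\ne j}\theta_j\theta_k/(\theta_j-\theta_k)^2$. Since $H_j^0\le j+2S_j$, efficient estimation of $\theta_j$ is possible for Gaussian data whenever $S_j/n\to0$ and $j/n\to0$.

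## 3. Simultaneous confidence intervals for $\theta_j$

To turn Theorem 1 into a confidence statement we must estimate the function

$$
H(z)=\sum_k\frac{\theta_k^2}{|\theta_k-z|^2},\qquad\operatorname{Im}z>0,
$$

for which $H_j(\varepsilon)=H(\theta_j+\mathrm i\varepsilon\theta_j)$. The same zeros provide an estimator,

$$
\hat H(z)=-\frac1{\operatorname{Im}z}\operatorname{Im}\sum_k\frac{\zeta_k^2}{z-\zeta_k},
$$

which we take to be infinite if $z$ is one of the $\zeta_k$.

Fix $0<\alpha<1$ and a small constant $\gamma>0$. Let $b$ be the smallest odd integer not less than $4\log(n/\alpha)$. Form $2b$ disjoint blocks of $m=\lfloor n/(2b)\rfloor$ curves each. If $\gamma m<1$, take every interval $\mathcal B_j$ to be $[0,\infty)$. Otherwise, for each $j<m$, proceed as follows.

(a) Compute estimator (2.3) in each of the first $b$ blocks, and let $\check\theta_j$ be the median of the results.

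(b) If $t=\check\theta_j>0$, compute

$$
\hat\varepsilon(t)=\inf\{\varepsilon>0:\ u^{-2}+\hat H(t+\mathrm iut)\le2\gamma m\ \text{ for all }u\ge\varepsilon\}
$$

in each of the other $b$ blocks, and let $\check\varepsilon_j$ be the median of the results.

(c) If $\check\theta_j>0$ and $\check\varepsilon_j\le\frac14$, put $\mathcal B_j=[\check\theta_j(1-2\check\varepsilon_j),\ \check\theta_j(1+2\check\varepsilon_j)]$.

In all other cases, including $j\ge m$, put $\mathcal B_j=[0,\infty)$.

**Theorem 4.** There is a choice of $\gamma$, depending only on $\kappa$, for which the following holds. For every $n\ge2$ and every distribution satisfying condition (2.1), with probability at least $1-\alpha$,

(a) $\theta_j\in\mathcal B_j$ for all $j\ge1$, and

(b) $\mathcal B_j\subset[(1-6\varepsilon)\theta_j,(1+6\varepsilon)\theta_j]$ for all $j$ with $\theta_j>0$ and all $0<\varepsilon\le\frac18$ such that $n\ge C\log(n/\alpha)H_j(\varepsilon)$.

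Coverage requires no assumption on the spectrum, because the procedure detects the eigenvalues that it cannot resolve. By Theorem 2, the sample size in part (b) can be reduced by at most a factor of order $\log(n/\alpha)$. Since the $\theta_j$ decrease, any finite upper limit also applies to all later eigenvalues.

## 4. Effects of particular spacings

Below, $\asymp$ means that the ratio of the two sides is bounded above and below, and constants may depend on the model. Statements about optimality refer to Theorem 2.

*Regular spacings.* Suppose that $\theta_k-\theta_{k+1}\asymp k^{-a-1}$, where $a>1$. Then $H_j(\varepsilon)\asymp\varepsilon^{-2}+j/\varepsilon$ and $H_j^0\asymp j^2$. The optimal relative error is of order

$$
n^{-1/2}+j/n\qquad(j\le cn),
$$

and Theorem 3 applies when $j=o(n^{1/2})$. The intervals of Section 3 have this relative width with $n$ replaced by $n/\log(n/\alpha)$, for all $j\le cn/\log(n/\alpha)$. In contrast, a common margin of order $n^{-1/2}$ exceeds $\theta_j$ once $j$ is a large multiple of $n^{1/(2a)}$.

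*Irregular spacings.* If only $\theta_k\asymp k^{-a}$, then $H_j(\varepsilon)\le Cj/\varepsilon^2$. The resulting error $(j/n)^{1/2}$ is optimal when of order $j$ eigenvalues are tied with $\theta_j$. If instead the relative gaps on both sides of $\theta_j$ are bounded below, then $H_j^0\asymp j$, and Theorem 3 applies for all $j=o(n)$. The same rate of decay is thus compatible with very different accuracies.

*A single spike.* Let $\theta_1=1+\delta$, with $0<\delta\le1$, and let there be $p\le cn$ further eigenvalues, all equal to 1. Then $H_1(\varepsilon)\asymp\varepsilon^{-2}+p/(\delta^2+\varepsilon^2)$. The optimal error is of order $n^{-1/2}$ if $\delta^2\ge Cp/n$, and of order $(p/n)^{1/2}$ if $\delta^2\le cp/n$. Up to constants, this is the threshold of Baik *et al.* (2005).

*Many scales.* Let $\theta_1=1$ and $\theta_{k+1}=1-A(k/n)^{1/2}$ for $1\le k\le n/(4A^2)$, where $A$ is large and fixed. At most $n\delta^2/A^2$ other eigenvalues lie within distance $\delta$ of $\theta_1$, so no single scale is as crowded as the spike threshold would require. Nevertheless, for fixed small $\varepsilon$ and large $n$, $H_1(\varepsilon)\ge cnA^{-2}\log(1/\varepsilon)$. The optimal error therefore does not tend to zero. The costs of different scales add, so no criterion based on one gap or one cluster can replace expression (1.1).

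## 5. Conclusions

For Gaussian data, expression (1.1) determines up to a constant the sample size needed to estimate each eigenvalue of each covariance operator. One estimator achieves this for all spectra, indices and accuracies, and its guarantee extends to every distribution satisfying condition (2.1).

The constants in our proofs are far from sharp, and we have not studied numerical performance. The intervals of Section 3 would need calibration before practical use. The lower bound allows arbitrary eigenfunctions and small arbitrary changes in the eigenvalues, so it does not rule out gains from prior information such as a parametric law of decay. Sharp constants, and curves observed discretely with noise, remain to be treated.

## Appendix A: Mathematical properties

Put $w_k(z)=\theta_k/(\theta_k-z)$, so that $H(z)=\sum_k|w_k(z)|^2$. For a finite set $I$ of positive indices write $\theta^I=\prod_{k\in I}\theta_k$, and define $w^I$ similarly. The triangle inequality gives

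$$
H(z')\le(1+a)^2H(z)\quad\text{if }|z-z'|\le a\operatorname{Im}z'.\tag{A.1}
$$

### A.1. An exact expansion of the determinant

Let $\xi_{ak}$ be the scores of $X_a$, and put $Y^a_{kl}=\xi_{ak}\xi_{al}-\delta_{kl}$ for $k,l\ge0$. For $I\subset\{0,1,\ldots\}$ with $|I|\le n$, define

$$
U_I=\frac1{(n)_{|I|}}\sum_a\det\big(Y^{a(k)}_{kl}\big)_{k,l\in I},\qquad U_\emptyset=1,
$$

where the sum is over injections $a:I\to\{1,\ldots,n\}$. For sets $I$ of at most $\nu$ positive indices, put $V_I=U_I+U_{I\cup\{0\}}$. Then $V_\emptyset=1$, because $Y^a_{00}=0$.

**Lemma 1.** For $k\le\nu$,

$$
e_k(\lambda)/(\nu)_k=\sum_{|J|=k}\theta^J\sum_{I\subset J}V_I.
$$

Moreover, with $B=48\kappa^2$, for all complex coefficients $c_I$,

$$
\Big\|\sum_{|I|\le\nu}c_IV_I\Big\|_4^2\le\sum_{|I|\le\nu}|c_I|^2(B|I|/n)^{|I|}.\tag{A.2}
$$

*Proof.* Let $S=(\sum_a\xi_{ak}\xi_{al})_{k,l\ge0}$, and let $S^{\mathrm c}$ be the scatter matrix of the scores about their sample means. A subscript will denote a principal submatrix. The Schur complement formula gives $\det S_{J\cup\{0\}}=n\det S_J^{\mathrm c}$.

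Expand the left-hand side by linearity in the rows. Terms in which two rows come from the same curve vanish. In the others substitute $\xi_{ak}\xi_{al}=\delta_{kl}+Y^a_{kl}$ and expand again. This gives

$$
\det S_{J\cup\{0\}}=(n)_{|J|+1}\sum_{I\subset J\cup\{0\}}U_I.
$$

The first assertion follows because $e_k(\lambda)=\sum_{|J|=k}\theta^J\det S_J^{\mathrm c}$.

For the second we use the usual induction for hypercontractivity (O'Donnell (2014), chapter 9). For complex $Z,Z'$,

$$
|Z+Z'|^4\le|Z|^4+4|Z|^2\operatorname{Re}(\bar ZZ')+8|Z|^2|Z'|^2+3|Z'|^4.
$$

Hence

$$
\|Z+Z'\|_4^2\le\|Z\|_4^2+4\|Z'\|_4^2\quad\text{if }E(Z'\mid Z)=0.\tag{A.3}
$$

Condition (2.1) extends to complex arrays on separating real and imaginary parts. Let $Q$ be a polynomial that is affine in each array $Y^a$, and write $Q=Q_0+\sum_{k,l}Y^n_{kl}Q_{kl}$. By inequality (A.3), condition (2.1) and Minkowski's inequality,

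$$
\|Q\|_4^2\le\|Q_0\|_4^2+4\kappa\sum_{k,l}\|Q_{kl}\|_4^2.
$$

By induction, $\|Q\|_4^2$ is at most the sum of the squared moduli of its coefficients, those of degree $l$ being weighted by $(4\kappa)^l$. Here $Y^a_{kl}$ and $Y^a_{lk}$ are treated as different symbols.

If $|I|=l$, then $U_I$ consists of $(n)_l\,l!$ distinct monomials with coefficients $\pm1/(n)_l$. Their squared coefficients sum to $\binom nl^{-1}\le(l/n)^l$. Different sets $I$ have no monomials in common. Finally, for $1\le l\le\nu$,

$$
(4\kappa l/n)^l+\{4\kappa(l+1)/n\}^{l+1}\le(1+4e\kappa)(4\kappa l/n)^l\le(Bl/n)^l.
$$

This proves inequality (A.2) for finite sums, and infinite sums follow by taking limits. ∎

Define

$$
G(s)=\sum_{|I|\le\nu}V_I\,(-s)^{|I|}\theta^I\prod_{k\notin I}(1-s\theta_k).
$$

Since $\sum_k\theta_k<\infty$ and $\sup_IE|V_I|<\infty$, this is almost surely an entire function. By Lemma 1, its Taylor coefficient of order $k\le\nu$ is $(-1)^ke_k(\lambda)/(\nu)_k$. The identity

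$$
\frac{e_k(\lambda-\hat\tau)}{(\nu)_k}=\sum_{l=0}^k\frac{(-\hat\tau)^{k-l}}{(k-l)!}\,\frac{e_l(\lambda)}{(\nu)_l}
$$

then shows that $s^\nu\hat P(1/s)$ is the Taylor polynomial of degree $\nu$ of $e^{\hat\tau s}G(s)$. Consequently

$$
R(z):=e^{-\hat\tau/z}\,\frac{\prod_{k\le\nu}(1-\zeta_k/z)}{\prod_k(1-\theta_k/z)}=1+f(z)+g(z),\qquad
f(z)=\sum_{1\le|I|\le\nu}V_I\,w^I(z).\tag{A.4}
$$

Here $1+f(z)=G(1/z)/F(1/z)$, and $-g(z)$ is the remainder of that Taylor expansion divided by $e^{\hat\tau s}F(s)$, evaluated at $s=1/z$. The function $R$ is meromorphic for $z\ne0$, is analytic at infinity with value 1, and satisfies $R(\bar z)=\overline{R(z)}$.

### A.2. Bounds for the remainder and away from the real axis

In Sections A.2 and A.3, fix $t,y>0$ and write

$$
H=H(t+\mathrm iy),\qquad D=(1+H)/n.
$$

An assertion that holds with probability at least $1-CD$ is trivial unless $D$ is small. We therefore assume that $D\le c$, with $c$ as small as required. In particular, $n$ is large.

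**Lemma 2.** Let $A=\{k:\theta_k>(t+y)/20\}$. With probability at least $1-CD$,

$$
|g(z)|\le e^{-n}\prod_{k\in A}|w_k(z)|\quad\text{for all }|z|\ge(t+y)/10.
$$

*Proof.* Rescale so that $t+y=1$. Then $H\ge\sum_k\theta_k^2/(1+\theta_k)^2$, and so

$$
|A|+\sum_{k\notin A}\theta_k^2\le CH.
$$

Put $\tau=\sum_{k\notin A}\theta_k$. We first show that $\hat\tau$ is close to $\tau$. The $\lambda_k$ are the eigenvalues of the Gram matrix of the $X_a-\mu$, compressed to the orthogonal complement of $(1,\ldots,1)$. This Gram matrix is the sum of a matrix of rank at most $|A|$ and $\Gamma'=(\sum_{k\notin A}\theta_k\xi_{ak}\xi_{a'k})_{a,a'}$. In Frobenius norm,

$$
E\|\Gamma'-\tau\,\mathrm{Id}\|_{\mathrm F}^2\le\{n\kappa+n(n-1)\}\sum_{k\notin A}\theta_k^2\le Cn^2H.
$$

The expected number of eigenvalues of the compression of $\Gamma'$ that are further than $n/200$ from $\tau$ is thus at most $CH$. If $|\hat\tau-\tau|>n/200$, interlacing shows that there are at least $\nu/2-|A|\ge n/4$ of them. Hence $|\hat\tau-\tau|\le n/200$ with probability at least $1-CD$.

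Next, inequality (A.2) gives $\|G(s)\|_4^2\le\prod_k(|1-s\theta_k|^2+B|s\theta_k|^2)$. Take $|s|=80$. A factor with $k\in A$ is at most $C\theta_k^2$, and any other factor is at most $\exp(-2\theta_k\operatorname{Re}s+C\theta_k^2)$. If $W$ is the average of $|e^{\tau s}G(s)|$ on this circle, it follows that $E(W)\le e^{CH}\theta^A$. Thus $W\le ne^{CH}\theta^A$ with probability at least $1-1/n$.

Suppose that both events occur, and let $|s|=|1/z|\le10$. By Cauchy's estimates, the Taylor remainder of $e^{\hat\tau s}G(s)$ has modulus at most $2(|s|/80)^ne^{80|\hat\tau-\tau|}W$. Since $|(1-a)e^a|\ge e^{-|a|^2}$ for $|a|\le\frac12$, we also have

$$
|e^{\hat\tau s}F(s)|\ge e^{-10|\hat\tau-\tau|-CH}\,|s|^{|A|}\,\theta^A\Big/\prod_{k\in A}|w_k(z)|.
$$

As $|A|\le n$, the ratio is at most $2n\,8^{-n}e^{0.45n+CH}\prod_{k\in A}|w_k(z)|$. This proves the lemma when $D\le c$. ∎

Define the region

$$
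\Omega=\{x+\mathrm iv:\ v\ge y/4,\ |x-t|\le y+v\}.
$$

**Lemma 3.** For each $\delta>0$, $P(\sup_\Omega|R-1|>\delta)\le C_\delta D$, where $C_\delta$ depends only on $\delta$ and $\kappa$.

*Proof.* For $z=x+\mathrm iv\in\Omega$ and real $\theta$,

$$
|z|\ge(t+y)/10,\qquad|z-\theta|^2\ge c\{(\theta-t)^2+v^2\}.
$$

In particular $H(z)\le CH$. Since $r\le e^{r^2}$ for $r\ge0$, Lemma 2 gives $\sup_\Omega|g|\le e^{-n+CH}\le\delta/2$ with probability at least $1-CD$, provided that $D$ is small enough in terms of $\delta$.

Regard $w(z)=(w_k(z))_k$ as an element of $\ell_2$. For $z,z'\in\Omega\cup\{\infty\}$, inequality (A.2) and $l^l\le e^ll!$ give

$$
\|f(z)-f(z')\|_4^2\le\sum_{l\ge1}(eB/n)^l\,\|w(z)^{\otimes l}-w(z')^{\otimes l}\|^2\le Cn^{-1}\|w(z)-w(z')\|^2.\tag{A.5}
$$

In the last step we bounded the squared tensor difference by $l^2(CH)^{l-1}\|w(z)-w(z')\|^2$.

The boundary of $\Omega$ consists of a segment and two rays. We have

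$$
|w_k(z)-w_k(z')|=\frac{\theta_k|z-z'|}{|\theta_k-z|\,|\theta_k-z'|}.
$$

On the segment, therefore, $\|w(z)-w(z')\|^2\le CH|x-x'|/y$. On either ray $|z-z'|^2\le2|v^2-v'^2|$, whence

$$
\|w(z)-w(z')\|^2\le C|H(t+\mathrm iv)-H(t+\mathrm iv')|.
$$

Parametrize the segment linearly and each ray by $H(t+\mathrm iv)/H(t+\mathrm iy/4)$. On each piece we obtain a continuous process $f_u$, $0\le u\le1$, with

$$
E|f_u|^4\le CD^2,\qquad E|f_u-f_{u'}|^4\le CD^2|u-u'|^2.
$$

Dyadic chaining gives $\|\sup_u|f_u|\|_4\le CD^{1/2}\sum_{l\ge0}2^{l/4}2^{-l/2}\le CD^{1/2}$. The maximum principle on $\Omega\cup\{\infty\}$ and Markov's inequality complete the proof. ∎

### A.3. Counting zeros, and proof of Theorem 1

For $x>0$ put $N(x)=\#\{k:\theta_k>x\}$ and $\hat N(x)=\#\{k:\operatorname{Re}\zeta_k>x\}$. Near the real axis $R$ need not be close to 1. The next argument needs only an upper bound for $|R|$ there.

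**Lemma 4.** Suppose that $y\le t/4$. Let $\mathcal N=\{k:|\theta_k-t|<2y\}$ and $M=|\mathcal N|$. With probability at least $1-CD$,

$$
\hat N(t+y)\le N(t-y)+\frac{1+M}{10},\qquad\hat N(t-y)\ge N(t+y)-\frac{1+M}{10}.
$$

*Proof.* Use the coordinate $u=(z-t)/y=x+\mathrm iv$, and regard all functions as functions of $u$. Let $u_k=(\theta_k-t)/y$. Fix the following functions.

- $\phi_0(x)$ is smooth and non-decreasing, equal to 0 for $x\le-\frac12$ and to 1 for $x\ge\frac12$.
- $\chi(x)=c_0\cos^4(\pi x/2)$ on $[-1,1]$ and vanishes elsewhere, with $c_0$ so large that $\chi\ge|\phi_0''|$. It satisfies $\chi''\ge-\pi^2\chi$.
- $q(v)\ge0$ is smooth and even, equal to $v^2$ for $|v|\le\frac14$ and to 0 for $|v|\ge\frac12$.

Put $\phi_\pm=\phi_0(x)\pm q(v)\chi(x)$. For $|v|\le\frac14$,

$$
\pm\Delta\phi_\pm\ge-\chi+2\chi-\pi^2\chi/16\ge0.\tag{A.6}
$$

Work on the event in Lemma 2, and the event $\sup_\Omega|R-1|\le\delta$, where $\delta<\frac12$ is a small absolute constant. Then $R$ has an analytic logarithm, of modulus at most $2\delta$, on $\{|x|\le1,v\ge\frac14\}$. We claim that

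$$
\sum_k\phi_\pm(\zeta_k)-\sum_k\phi_\pm(\theta_k)=\frac1{2\pi}\int_{|v|\le1/2}\Delta\phi_\pm\,\log|R|+\frac1\pi\int\phi_0'(x)\arg R(x+\mathrm i/2)\,dx.\tag{A.7}
$$

To see this, apply Green's formula on $[-2,T]\times[-T,T]$, which lies in $\operatorname{Re}z>0$. The function $\phi_\pm$ vanishes near the left side, its normal derivative vanishes on every side, and $\nabla\log|R|=O(|u|^{-2})$. The boundary terms therefore disappear as $T\to\infty$.

For $v\ge\frac12$ we have $\Delta\phi_\pm=\phi_0''$, and the Cauchy–Riemann equations give

$$
\int\phi_0''\log|R|\,dx=-\partial_v\int\phi_0'\arg R\,dx.
$$

Integrating over $v\ge\frac12$, and using symmetry for $v\le-\frac12$, proves equation (A.7).

Let $Q=\{|x|\le1,|v|\le\frac14\}$. By results (A.6) and (A.7),

$$
\pm\Big\{\sum_k\phi_\pm(\zeta_k)-\sum_k\phi_\pm(\theta_k)\Big\}\le C_0\delta+C_0\int_Q\log_+|R|,
$$

with $C_0$ absolute. Now $\phi_-\le\phi_0\le\phi_+$, with equality on the real axis. Choose $\delta$ so that $C_0\delta\le1/20$. It suffices to prove that, apart from an event of probability $CD$,

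$$
C_0\int_Q\log_+|R|\le(1+M)/20.\tag{A.8}
$$

For $u\in Q$ we have $\sum_{k\notin\mathcal N}|w_k|^2\le5H$. Also $Mt^2/y^2\le20H$, so that

$$
(M/n)^{1/2}|w_k|\le CD^{1/2}/|u-u_k|\qquad(k\in\mathcal N).\tag{A.9}
$$

If $I$ has $l_1$ elements in $\mathcal N$ and $l_2$ outside, then $|I|^{|I|}\le(2e)^{|I|}M^{l_1}l_2!$. Inequality (A.2) thus gives

$$
1+\|f\|_2^2\le(1+CD)\prod_{k\in\mathcal N}(1+CD/|u-u_k|^2).
$$

For non-negative $a_i$, $\prod(1+a_i^2)-1\le\{\prod(1+a_i)-1\}^2$. Hence

$$
\log(1+\|f\|_2)\le C\Lambda(u),\qquad\Lambda(u):=D^{1/2}\Big(1+\sum_{k\in\mathcal N}|u-u_k|^{-1}\Big).
$$

The map $r\mapsto\log^2(1+r^{1/2})$ is concave, so also $\|\log(1+|f|)\|_2\le C\Lambda(u)$.

For $g$, note that $\mathcal N\subset A$ and $(n/M)^{M/2}\le e^{n/(2e)}$, the left-hand side being 1 if $M=0$. Lemma 2 and inequality (A.9) give

$$
|g|\le e^{-n/2}\prod_{k\in\mathcal N}(1+CD^{1/2}/|u-u_k|).
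$$

Since $e^{-n/2}\le D^{1/2}$, this implies $\log(1+|g|)\le C\Lambda(u)$.

Finally, $\log_+|R|\le\log(1+|f|)+\log(1+|g|)$ and $\int_Q\Lambda\le CD^{1/2}(1+M)$. Minkowski's and Chebyshev's inequalities give result (A.8). ∎

A suitable choice of window removes the counting error altogether.

**Lemma 5.** Suppose that $y\le t/2$. With probability at least $1-CD$,

$$
\hat N(t+y)\le\#\{k:\theta_k>t\},\qquad\hat N(t-y)\ge\#\{k:\theta_k\ge t\}.
$$

*Proof.* For $l\ge0$ put

$$
a_l=t+y(1+2^{-l})/2,\qquad m_l=1+\#\{k:t<\theta_k<a_l\}.
$$

Let $r$ be the first index with $m_{r+1}\ge m_r/8$. It exists because every $m_l\ge1$. For $l\le r$ we have $m_l\le8^{-l}m_0$, and hence $m_l-1\le8^{-l}(m_0-1)$. Define

$$
t'=(a_r+a_{r+1})/2,\qquad y'=(a_r-a_{r+1})/4=2^{-r}y/16.
$$

We check that $H(t'+\mathrm iy')\le CH$. Eigenvalues outside $(t,t+y)$ are at distance at least $y/8$ from $t'$, and contribute at most $CH$. Those in $[a_{l+1},a_l)$, for $l<r$, are at distance at least $2^{-l}y/16$ from $t'+\mathrm iy'$. The same is true, with $l=r$, of those in $(t,a_r)$. Together they contribute at most

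$$
C(t/y)^2\sum_{l\le r}4^l(m_l-1)\le C(t/y)^2(m_0-1)\le CH.
$$

Apply Lemma 4 at $(t',y')$. Its window is $(a_{r+1},a_r)$, so $1+M\le m_r\le8m_{r+1}$. With probability at least $1-CD$,

$$
\hat N(t+y)\le\hat N(t'+y')\le N(t)-(m_{r+1}-1)+0.8\,m_{r+1}<N(t)+1.
$$

The first assertion follows because the counts are integers.

For the second, take $a_l=t-y(1+2^{-l})/2$ and $m_l=1+\#\{k:a_l<\theta_k<t\}$. Choose $r$ and $t'$ as before, with $y'=2^{-r}y/16$. The eigenvalues counted exceed $t/2$, so the same bound for $H(t'+\mathrm iy')$ holds, and $y'\le t'/4$. Lemma 4 gives

$$
\hat N(t-y)\ge\hat N(t'-y')\ge\#\{k:\theta_k\ge t\}+(m_{r+1}-1)-0.8\,m_{r+1}>\#\{k:\theta_k\ge t\}-1.\qquad∎
$$

To prove Theorem 1, take $t=\theta_j$ and $y=\varepsilon\theta_j$. Lemma 5 gives $\hat N(t+y)\le j-1$ and $\hat N(t-y)\ge j$, so $|\tilde\theta_j-\theta_j|\le\varepsilon\theta_j$. The exceptional probability is at most $C\{1+H_j(\varepsilon)\}/n$, and $H_j(\varepsilon)\ge1$. ∎

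### A.4. Proof of Theorem 2

If $K'\in\mathcal K(K,\varepsilon)$, then $\frac12\theta_k\le\theta_k'\le\frac32\theta_k$ and

$$
|\theta_k-\theta_j|\le2|\theta_k'-\theta_j'|+8\varepsilon\theta_j'.
$$

The value of $H_j(\varepsilon)$ at $K'$ is therefore at most a constant multiple of its value at $K$. The upper bound follows from Theorem 1.

The lower bound rests on a bound for the information about one eigenvalue in a Gram matrix. Let $g_0,\ldots,g_p$ be independent standard normal vectors in $\mathbb R^n$. For positive $x_0=t,x_1,\ldots,x_p$ and $0<\varepsilon\le1$, put

$$
\Gamma=\sum_{k=0}^px_kg_kg_k^{\mathrm T},\qquad
h=\sum_{k=1}^p\frac{x_k^2}{(x_k-t)^2+\varepsilon^2t^2},\qquad h_*=\varepsilon^{-2}+h.
$$

**Lemma 6.** There are absolute constants $c,C$ such that, if $n\le ch_*$, every measurable function $0\le T\le1$ satisfies

$$
\big|t\,\partial_tE\{T(\Gamma)\}\big|\le C\varepsilon^{-1}(n/h_*)^{1/2}.
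$$

*Proof.* Put $Y_k=g_kg_k^{\mathrm T}-\mathrm{Id}$. Differentiating the density of $t^{1/2}g_0$ gives

$$
t\,\partial_tE\{T(\Gamma)\}=\tfrac12E\{T(\Gamma)\operatorname{tr}Y_0\}.\tag{A.10}
$$

Since $E(\operatorname{tr}Y_0)^2=2n$, the lemma is immediate if $h\le\varepsilon^{-2}$. Otherwise $h\ge h_*/2$. In that case we replace $\operatorname{tr}Y_0$ by a variable of smaller norm that has the same conditional mean given $\Gamma$.

*Step 1: an identity.* For distinct indices define

$$
Z(k_1,\ldots,k_l)=\operatorname{tr}(Y_{k_1}\cdots Y_{k_l})/(x_{k_1}\cdots x_{k_l}).
$$

Let $S$ be non-negative definite, and put $Q_k=-S(\mathrm{Id}+x_kS)^{-1}$. Under tilting by $e^{-\operatorname{tr}(S\Gamma)/2}$, the $g_k$ remain independent and have covariances $(\mathrm{Id}+x_kS)^{-1}$. Hence

$$
E\{Z(k_1,\ldots,k_l)e^{-\operatorname{tr}(S\Gamma)/2}\}=\operatorname{tr}(Q_{k_1}\cdots Q_{k_l})\,E\{e^{-\operatorname{tr}(S\Gamma)/2}\}.
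$$

Now $Q_0=Q_k+(t-x_k)Q_kQ_0$. Iterate this along distinct positive indices $k_1,\ldots,k_L$. By uniqueness of Laplace transforms, $Z(0)$ has the same conditional mean given $\Gamma$ as

$$
\sum_{l=1}^L\Big\{\prod_{i<l}(t-x_{k_i})\Big\}Z(k_1,\ldots,k_l)+\Big\{\prod_{i\le L}(t-x_{k_i})\Big\}Z(k_1,\ldots,k_L,0).\tag{A.11}
$$

*Step 2: a norm bound.* For $l\le n+1$ and real coefficients $a(k)$ indexed by ordered tuples of $l$ distinct indices,

$$
\Big\|\sum_ka(k)\operatorname{tr}(Y_{k_1}\cdots Y_{k_l})\Big\|_2^2\le2l(3n)^l\sum_ka(k)^2.\tag{A.12}
$$

Indeed, traces involving different sets of indices are orthogonal. For a fixed set, each $Y_k$ occurs once in each trace, and

$$
E\{(Y_k)_{ab}(Y_k)_{a'b'}\}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.
$$

The first trace defines a perfect matching of the $2l$ row and column positions of the matrices. An ordering of the second trace, together with a choice of one of the two terms above for each matrix, defines a second matching. The contribution is $n$ raised to the number of cycles in the union of the two matchings.

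Each second matching arises in at most $2l$ ways, since it and a starting position determine the ordering and the choices. By Wick's formula, the sum over all matchings is

$$
E\|g_0\|^{2l}=n(n+2)\cdots(n+2l-2)\le(3n)^l.
$$

The matrix of inner products of the traces therefore has non-negative entries and row sums at most $2l(3n)^l$. This proves inequality (A.12).

*Step 3: averaging.* Define probabilities

$$
\pi_k=\frac{x_k^2}{h\{(x_k-t)^2+\varepsilon^2t^2\}}\qquad(1\le k\le p).
$$

They satisfy

$$
\max_k\pi_k\le\frac2{\varepsilon^2h},\qquad
\sum_k\frac{\pi_k^2(x_k-t)^2}{x_k^2}\le\frac1h,\qquad
\sum_k\frac{\pi_k^2}{x_k^2}\le\frac1{\varepsilon^2t^2h}.\tag{A.13}
$$

Take $L=1+\lfloor\log_+(n\varepsilon^2)\rfloor$. Then $L\le n$, $n\varepsilon^2\le e^L$ and $L(L-1)\le n\varepsilon^2$. The probability of a repetition among $L$ independent draws from $\pi$ is at most $L(L-1)/(\varepsilon^2h)\le n/h\le\frac12$.

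Average expression (A.11) over such draws, conditioned to be distinct. The probability of any initial tuple $(k_1,\ldots,k_l)$ is at most $2\pi_{k_1}\cdots\pi_{k_l}$. By results (A.12) and (A.13), the squared norm of the averaged $l$th term is at most

$$
8l(3n/h)^l/(\varepsilon t)^2.
$$

That of the averaged final term is at most

$$
24(L+1)n(3n/h)^L/t^2\le24(L+1)(3en/h)^L/(\varepsilon t)^2.
$$

If $n/h$ is small, the norms sum to at most $C(n/h)^{1/2}/(\varepsilon t)$. Since $\operatorname{tr}Y_0=tZ(0)$, the lemma follows from equation (A.10). ∎

To prove the lower bound we may assume that $n\le cH_j(\varepsilon)$, since otherwise it is trivial for large $C$. Put $t_\pm=(1\pm2\varepsilon)\theta_j$. For $t\in[t_-,t_+]$ consider the ordered spectrum

$$
\theta_k'=\max(\theta_k,t_+)\quad(k<j),\qquad\theta_j'=t,\qquad\theta_k'=\min(\theta_k,t_-)\quad(k>j).
$$

It satisfies the constraints defining $\mathcal K(K,\varepsilon)$.

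Choose a finite $d\ge j$, with $\theta_d>0$, such that the first $d$ terms of expression (1.1) contribute at least half of the sum. Rotate $\psi_1,\ldots,\psi_d$ by a Haar-distributed orthogonal matrix, and leave the other eigenfunctions fixed.

Under this mixture, the $n\times d$ matrix $\Xi$ of the first $d$ coordinates of the data has a distribution invariant under right multiplication by orthogonal matrices. The other coordinates are independent of $\Xi$, with a law that does not involve $t$. Any test can therefore be replaced, by averaging, with a function $T(\Xi\Xi^{\mathrm T})$ that has the same power for all $t$.

The matrix $\Xi\Xi^{\mathrm T}$ has the form in Lemma 6. Since

$$
\theta_k'\ge\theta_k/2,\qquad|\theta_k'-t|\le|\theta_k-\theta_j|+4\varepsilon\theta_j,
$$

we have $h_*\ge cH_j(\varepsilon)$ throughout $[t_-,t_+]$. Integrating Lemma 6, and using $\log(t_+/t_-)\le C\varepsilon$, shows that the powers at $t_+$ and $t_-$ differ by at most $C\{n/H_j(\varepsilon)\}^{1/2}$.

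Finally, $(1+\varepsilon)t_-<\theta_j<(1-\varepsilon)t_+$. An estimator with relative error at most $\varepsilon$ distinguishes the two values by comparison with $\theta_j$. Its two error probabilities under the mixtures thus sum to at least $1-C\{n/H_j(\varepsilon)\}^{1/2}$, which proves the theorem. ∎

### A.5. Proof of Theorem 3

Rescale so that $\theta_j=1$. Take $t=1$ and $y=(1+H_j^0)^{-1/2}/8$. Then $H\le C(1+H_j^0)$, so $D\to0$.

For $k\ne j$, the inequality $\theta_k\le(H_j^0)^{1/2}|\theta_k-1|$ implies that $|\theta_k-1|\ge5y$. On the disc $|z-1|\le4y$, therefore, $\sum_{k\ne j}|w_k(z)|^2\le25H_j^0$.

Separate the terms of equation (A.4) according to whether they contain $j$. As $(z-1)w_j(z)=-1$,

$$
(z-1)R(z)=(z-1)\{1+f_0(z)\}-V_{\{j\}}-f_1(z)+(z-1)g(z),\tag{A.14}
$$

where $f_0=\sum V_Iw^I$ and $f_1=\sum V_{I\cup\{j\}}w^I$. Both sums are over non-empty sets that omit $j$, with the same restrictions on size as before.

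By inequality (A.2), on this disc,

$$
\|f_0\|_4^2\le CH_j^0/n,\qquad
\|f_1\|_4^2\le\sum_{l\ge1}(l+1)(eB/n)^{l+1}(25H_j^0)^l\le CH_j^0/n^2.
$$

Cauchy's formula gives bounds of the same order for the suprema of $|f_0|$ and $|f_1|$ on $|z-1|\le2y$. By Lemma 2, with probability tending to 1, $|(z-1)g(z)|\le\exp(-n+25H_j^0)$ there.

By Theorem 1 and Lemma 3, with probability tending to 1 we have $|\operatorname{Re}\zeta_j-1|\le y$ and $|\operatorname{Im}\zeta_j|\le y/4$. Thus $\zeta_j$ lies in the smaller disc and is a zero of expression (A.14). Since $V_{\{j\}}=O_p(n^{-1/2})$,

$$
\zeta_j-1=V_{\{j\}}+O_p\{n^{-1}(1+H_j^0)^{1/2}\}.
$$

The calculation in Lemma 1, with $J=\{j\}$, gives $1+V_{\{j\}}=s_j^2$. Taking real parts proves the expansion. Asymptotic normality follows from Lyapounov's theorem, because $E(\xi_j^2-1)^4\le\kappa^2$. ∎

### A.6. Proof of Theorem 4

If $\gamma m<1$, part (a) is trivial and part (b) is vacuous for large $C$. Assume that $\gamma m\ge1$. The preceding lemmas will be applied to single blocks, with $m$ in place of $n$.

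*Step 1: the centres.* Call $(t,y)$ admissible if $0<y\le t/2$ and $H(t+\mathrm iy)\le27\gamma m$. Define the non-random quantities

$$
t_j^+=\inf\{t+y:(t,y)\text{ admissible},\ t\ge\theta_j\},\qquad
t_j^-=\sup\{t-y:(t,y)\text{ admissible},\ t\le\theta_j\},
$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. By Lemma 5 and a monotone passage to the limit, the estimator from one block lies in $[t_j^-,t_j^+]$ with probability at least $1-C\gamma$. This is at least 0.9 if $\gamma$ is small.

*Step 2: the widths.* For $t,a>0$, let $\rho(t,a)$ be the unique $u>0$ satisfying

$$
u^{-2}+H(t+\mathrm iut)=a.
$$

Logarithmic differentiation of $R$ gives

$$
\frac{z^2R'(z)}{R(z)}=\hat\tau+\sum_k\zeta_k-\sum_k\theta_k+\sum_k\frac{\zeta_k^2}{z-\zeta_k}-\sum_k\frac{\theta_k^2}{z-\theta_k}.
$$

The first three terms are real. Hence

$$
\hat H(z)-H(z)=-\operatorname{Im}\{z^2R'(z)/R(z)\}/\operatorname{Im}z.
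$$

Fix $t$, and apply Lemma 3 with $y=t\rho(t,3\gamma m)$ and $\delta=1/20$. Its event has probability at least $1-C\gamma\ge0.9$. For $u\ge\rho(t,3\gamma m)$, the disc with centre $z=t+\mathrm iut$ and radius $ut/2$ lies in $\Omega$. On that event, Cauchy's estimate gives

$$
|\hat H(z)-H(z)|\le4\delta(1+u^{-2})\le16\delta\gamma m<\gamma m.
$$

It follows that

$$
\rho(t,3\gamma m)\le\hat\varepsilon(t)\le\rho(t,\gamma m).
$$

*Step 3: medians.* If each of $b$ independent variables lies in an interval with probability at least 0.9, Hoeffding's inequality shows that their median does so except with probability $e^{-0.32b}\le\alpha/n$. The $\check\theta_j$ are independent of the second set of blocks. A union bound over fewer than $2m\le n$ events shows that, with probability at least $1-\alpha$, for all $j<m$,

$$
t_j^-\le\check\theta_j\le t_j^+,\qquad
\rho(\check\theta_j,3\gamma m)\le\check\varepsilon_j\le\rho(\check\theta_j,\gamma m),\tag{A.15}
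$$

the second statement applying when $\check\theta_j>0$. We work on this event.

*Step 4: coverage.* Suppose that $\mathcal B_j$ is bounded, and write $t=\check\theta_j$ and $y=\check\varepsilon_jt\le t/4$. By result (A.15), $H(t+\mathrm iy)\le3\gamma m$. By inequality (A.1), both pairs $(t\pm2y,y)$ are admissible.

If $\theta_j<t-2y$, then $t_j^+\le t-y$. If $\theta_j>t+2y$, then $t_j^-\ge t+y$. Each contradicts result (A.15), and part (a) follows.

*Step 5: length.* For large $C$, the condition in part (b) implies that $H_j(\varepsilon)\le\gamma m/5$. Each term of expression (1.1) with $k\le j$ is at least 1, so $j<m$. The pair $(\theta_j,\varepsilon\theta_j)$ is admissible, and hence $t=\check\theta_j$ satisfies $|t-\theta_j|\le\varepsilon\theta_j$.

Since $2\varepsilon t\ge\varepsilon\theta_j$, monotonicity in the imaginary part and inequality (A.1) give

$$
(2\varepsilon)^{-2}+H(t+2\mathrm i\varepsilon t)\le5H_j(\varepsilon)\le\gamma m.
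$$

Therefore $\check\varepsilon_j\le2\varepsilon\le\frac14$. The endpoints of $\mathcal B_j$ lie between $(1-\varepsilon)(1-4\varepsilon)\theta_j$ and $(1+\varepsilon)(1+4\varepsilon)\theta_j$, which proves part (b). ∎
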